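# The demand for toll roads among heterogeneous selfish users, and the complexity of charging only for full roads

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the traffic on a set of toll roads in a multicommodity network can depend on the tolls, when the users' sensitivities to latency lie in $[1,\rho]$ and the toll roads have strictly increasing latencies. A continuous function on a box of toll vectors is a uniform limit of such demand functions if and only if it lies, coordinate by coordinate, between a supergradient of a concave function and $\rho$ times that supergradient. For finitely many distinct positive observations we give an exact characterization by linear inequalities. In particular, raising a single toll can multiply the traffic on its road by any factor below $\rho$.

We use this to find the threshold for charging only for busy roads. Suppose every user has a toll-free path. We seek tolls under which no toll road exceeds its capacity and every road with a positive toll carries at least a fraction $\gamma$ of it. With affine latencies, such tolls can be computed in polynomial time if $\gamma\le1/\rho$. The problem is PPAD-complete for every $1/\rho<\gamma<1$, even with one source and one sink.

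The same threshold governs an authority that sees only noisy traffic counts. For $\gamma<1/\rho$, a simple rule succeeds if its steps and the noise are small: raise the toll on a full road and lower it on an underused one. For $\gamma>1/\rho$, every procedure needs, in the worst case, a number of trials exponential in the number of toll roads.

## 1 Introduction

We study selfish routing with tolls when users disagree about the value of time. An infinitesimal user with sensitivity $\alpha$ picks a path minimizing $\alpha$ times its latency plus its toll. Cole, Dodis, and Roughgarden [6] showed that tolls can induce an optimal flow when all users share a source and a sink. Fleischer, Jain, and Mahdian [9], Karakostas and Kolliopoulos [13], and Yang and Huang [20] extended this to multicommodity networks. The linear program of [9] characterizes all congestions that tolls can enforce.

That characterization treats one congestion at a time. We ask how the congestions induced by *different* tolls are related. Which functions can occur as the map from tolls to the traffic on the toll roads? For homogeneous users this map is the gradient of a concave function, as follows from the potential of Beckmann, McGuire, and Winsten [3]. So raising a toll never attracts traffic to its road. For heterogeneous users the same argument controls only a weighted traffic, in which each user counts $1/\alpha$. A traffic counter does not measure this quantity, and capacities do not limit it.

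The question matters for Corollary 3.4 of [9], which says that tolls can keep traffic within any feasible capacities. The proof first lowers the capacities as far as possible. The resulting tolls may therefore fall on roads that are far from full. One would rather charge for a road only when it is close to its capacity.

For homogeneous users, the Lagrange multipliers of the capacity constraints achieve this [15], and they can be found by trial and error [16]. Tolls inducing a target flow can also be learned from polynomially many observed equilibria [4]. Jalota et al. [12] learn market-clearing tolls for heterogeneous users in a model with fixed travel times.

The closest work is that of Griesbach, Harks, Klimm, Markl, and Warode [10]. They show by a fixed point argument that prices can implement any feasible budgets on flow-independent externalities. When travel times have a convex potential, they give a convex program and prove that a single externality decreases with its price. In their encoding of heterogeneous users, these last two results concern the weighted traffic. They also prove PPAD-hardness, but in a model where computing one equilibrium is already PPAD-hard. In our hard instances the equilibrium for any given tolls can be computed in polynomial time.

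We prove that the concavity behind the weighted traffic is the *only* restriction on demand. If sensitivities lie in $[1,\rho]$, then the true traffic lies between the weighted traffic and $\rho$ times it, and within this range it can be any continuous function, up to arbitrarily small error (Theorem 4.2). Theorem 4.1 is an exact version for finite sets of distinct positive observations. Acyclic networks with affine latencies and two sensitivities suffice for both. These results interpolate between the classical case $\rho=1$ and a routing analogue of the Sonnenschein–Mantel–Debreu theorem on aggregate demand [19]. The inequalities we use are of the kind introduced by Afriat [1], in the quasilinear form of Brown and Calsamiglia [5].

We then turn to capacities, assuming that every user has a toll-free path. Call tolls *$\gamma$-clearing* if they respect the capacities and are positive only on roads that are at least $\gamma$-full. For affine latencies, we show that $\gamma=1/\rho$ is the exact limit of polynomial time computation, unless PPAD problems are easy (Theorem 5.1). The algorithm is the convex program of [10, 15] with scaled capacities. The new part is the matching hardness, for which we use the Pure-Circuit problem of Deligkas et al. [7]. It persists with a single source and sink (Theorem 6.1). So for $\gamma=1$, any heterogeneity at all turns a convex problem into a PPAD-hard one.

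Finally, we consider an authority that knows nothing about the network and sees traffic counts with small errors. In Singapore, a charge is revised when measured speeds leave a target range. We show that a rule of this kind, with small steps, converges in every such network when the ends of its range for the traffic differ by a factor larger than $\rho$ (Theorem 5.2). If the factor is smaller than $\rho$, every procedure needs exponentially many trials on some networks (Theorem 5.3).

## 2 Problem Statement and Preliminaries

**Networks.** We use the discrete model of [9], without normalizing the demand. There is a directed graph, and each edge $e$ has a continuous nondecreasing latency function $l_e:\mathbb R_+\to\mathbb R_+$. Commodity $i$ has a source, a sink, a demand $d_i$ and a sensitivity $\alpha_i$. Let $D=\sum_i d_i$. A flow $f$ routes all demands on simple paths. We write $f_e^i$ for the flow of commodity $i$ on $e$, and $f_e=\sum_i f^i_e$.

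There are $k$ distinguished edges, the *toll roads*, numbered $1,\dots,k$. They carry tolls $\tau\in\mathbb R_+^k$, and all other edges are free. A *Nash flow* is one in which each commodity $i$ uses only paths $p$ minimizing $l_p(f)+\tau_p/\alpha_i$, where $l_p$ and $\tau_p$ are sums over the edges of $p$.

For $\rho\ge1$, a *$\rho$-network* is a network in which all $\alpha_i\in[1,\rho]$ and all toll roads have strictly increasing latencies. Only the ratio $\rho$ matters, since the unit of money is arbitrary. Inequalities and minima of vectors are taken coordinatewise.

**The potential.** The *weighted traffic* on toll road $e$ is $w_e(f)=\sum_i f_e^i/\alpha_i$. Thus

$$w_e(f)\le f_e\le\rho\,w_e(f).\tag{2.1}$$

Let $\Phi(f)=\sum_e\int_0^{f_e}l_e(z)\,dz$. The Nash conditions are the first-order conditions for minimizing the convex function $\Phi(f)+\tau\cdot w(f)$, so the Nash flows are exactly its minimizers. Let $\Psi(\tau)$ be the minimum value. It is concave in $\tau$. The following facts are standard.

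**LEMMA 2.1.** *In a $\rho$-network, all Nash flows for $\tau$ induce the same traffic $F(\tau)\in\mathbb R_+^k$ on the toll roads, and $F$ is uniformly continuous. If the toll roads have slopes at least $\mu>0$, then $\|F(\tau)-F(\sigma)\|_\infty^2\le D\|\tau-\sigma\|_1/\mu$. If $f$ is a Nash flow for $\tau$, then for all $\sigma$,*

$$\Psi(\sigma)\le\Psi(\tau)+w(f)\cdot(\sigma-\tau),\tag{2.2}$$

*with strict inequality when $F(\sigma)\ne F(\tau)$.*

*Proof.* Let $f$ and $g$ be Nash flows for $\tau$ and $\sigma$. Adding their first-order conditions gives

$$\sum_e\big(l_e(f_e)-l_e(g_e)\big)(f_e-g_e)\le(\sigma-\tau)\cdot\big(w(f)-w(g)\big)\le D\|\sigma-\tau\|_1 .$$

Every term on the left is nonnegative, and all traffic lies in $[0,D]$. This gives uniqueness and both continuity claims. The right side of (2.2) equals $\Phi(f)+\sigma\cdot w(f)$. It is therefore at least $\Psi(\sigma)$, with equality only if $f$ is a Nash flow for $\sigma$. □

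We call $F$ the *demand function* of the network. Inequality (2.2) says that $w(f)$ is a *supergradient* of $\Psi$ at $\tau$.

## 3 Simulating a choice among plans

All our constructions use through traffic that never pays a toll, but pushes local commuters from their side roads onto toll roads.

**EXAMPLE 1.** *Three groups of commuters have demand 2 each and sensitivities $1,4,4$. Each group can use its own side road, with latency $z$ at traffic $z$, or a common toll road, whose latency we take to be the constant 1 in this illustration. For small $\tau$, a side road then has latency $1+\tau/\alpha$. One unit of through traffic has two routes. One follows the first side road and an edge of latency $7/8$. The other follows the two remaining side roads. The routes cost $15/8+\tau$ and $2+\tau/2$.*

*When $\tau$ passes $1/4$, the through traffic changes route and displaces two units of commuters instead of one. The toll road carries 4 units at $\tau=0$ and 4.5 units at $\tau=1/3$.*

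To generalize this, give each toll road $e$ two *classes* of commuters, $e^-$ and $e^+$, and give each class $r$ a sensitivity $\alpha_r\in[1,\rho]$. A *plan* $j$ consists of an amount $x^j_r\in[0,A]$ of each class and a base cost $b_j\in\mathbb R$. Its traffic, weighted traffic, and cost at tolls $t$ are

$$y^j_e=x^j_{e^-}+x^j_{e^+},\qquad w^j_e=\frac{x^j_{e^-}}{\alpha_{e^-}}+\frac{x^j_{e^+}}{\alpha_{e^+}},\qquad C_j(t)=b_j+w^j\cdot t .$$

The plans are partitioned into nonempty *menus*. We build a network that picks a nearly cheapest mixture of plans from each menu.

**LEMMA 3.1.** *Fix the $\alpha_r$, positive integers $N,A,T$, and $\delta>0$. There are affine functions $B_e(t,z)$, nonincreasing in $z$ and with values in $[0,\delta]$ on $[0,T]\times[0,A]$, for which the following holds.*

*For any menus with $N$ plans in total, there is an acyclic $\rho$-network with affine latencies in which every commodity has a toll-free path. For every $\tau\in\mathbb R_+^k$ there are $\lambda_j\ge0$, summing to one over each menu, such that with $t=\min(\tau,T)$ and $F=F(\tau)$:*

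1. *$\lambda_j>0$ only if $C_j(t)$ is within $\delta$ of the least cost in the menu of $j$.*
2. *$F_e\le\sum_j\lambda_jy_e^j+\delta$, and $F_e=0$ if $\tau_e\ge T$.*
3. *If $\tau_e\le T-1$, then $F_e=\sum_j\lambda_jy^j_e+B_e(\tau_e,F_e)\ge\sum_j\lambda_jy^j_e$.*

*The network has one commodity for each class, and one of arbitrary sensitivity for each menu. For rational data it can be built in time polynomial in $k,N,A,T,\rho,1/\delta$ and the length of the data.*

*Proof.* Take an integer $q>\max\{\rho,\ 2NA(T+1)/\delta,\ 3kA/\delta\}$, and put

$$H=q+1,\qquad d=\frac{NA(H+T+1)}{q},\qquad\mu=\frac1{2dq}.$$

Define

$$B_e(t,z)=\frac{NA}{q}\sum_{r\in\{e^-,e^+\}}\Big(T+1-\frac t{\alpha_r}-\mu z\Big).$$

These functions do not depend on the plans. They have the stated range because $\mu A\le1$.

*The network.* Toll road $e$ has latency $\mu z$ at traffic $z$. Each class $r$ of road $e$ is a commodity with demand $d$, its own source $o_r$, and its own sink $o'_r$. Join $o_r$ to the tail of $e$ by an edge of latency $H$, and the head of $e$ to $o'_r$ by an edge of latency 0. Add a *bypass* $(o_r,o'_r)$ of latency $H+T/\alpha_r$.

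For each plan $j$ and class $r$, create $Aq^2$ disjoint edges, called *lanes*. Give them weights $p\in[0,1]$ that sum to $q^2x^j_r$, with at most one weight outside $\{0,1\}$. A lane of weight $p$ has latency $pq^3z$. Join $o_r$ to its tail by an edge of latency $(1-p)q^3z$, and its head to $o'_r$ by an edge of latency 0.

Each menu is a commodity with demand $1/q^2$ and its own source and sink. For each plan $j$ in the menu, add a *route* from this source to this sink that passes through all lanes of $j$, in any order. The first edge of the route has latency $q^2(C+b_j-H\sum_rx^j_r)$, where the constant $C$ makes all these numbers nonnegative. The other connecting edges have latency 1. All routes have the same number of them.

Sources have no incoming edges and sinks have no outgoing edges. Hence the only paths of a menu's commodity are its routes. A commuter can take her toll road, her bypass, or a single lane of her class. She can also enter a route at one lane and leave at a later one, but this is strictly worse than leaving at once.

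*The commuters.* Fix a Nash flow, and let $\lambda_j/q^2$ be the flow on route $j$. For a class $r$ of road $e$, the better of toll road and bypass costs $H+\pi_r$, where

$$\pi_r=\min\{\tau_e/\alpha_r+\mu F_e,\ T/\alpha_r\}.$$

Since $F_e\le2d$, we have $\mu F_e\le1/q$. Hence $t_e/\alpha_r\le\pi_r\le t_e/\alpha_r+1/q$.

Suppose a lane of plan $j$ with weight $p$ carries $u$ units of class $r$. The path through it costs $q^3u+pq\lambda_j$, so $u\le(H+T)/q^3$. The class has $NAq^2$ lanes, and together they carry less than $d$. Some of the class therefore takes the toll road or the bypass, and its equilibrium cost is $H+\pi_r$. A lane with $u=0$ would cost at most $q<H$. So every lane is used, and

$$q^3u+pq\lambda_j=H+\pi_r.\tag{3.1}$$

Summing over lanes, the amount of class $r$ left for the toll road and the bypass is

$$\frac{NA}{q}(T+1-\pi_r)+\sum_j\lambda_jx^j_r .$$

This gives the inequality in 2. If $\tau_e\ge T$ and $F_e>0$, the bypass is strictly cheaper than the toll road, a contradiction. If $\tau_e\le T-1$, the toll road is strictly cheaper than the bypass, because $1/q<1/\alpha_r$. This gives 3.

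*The through traffic.* By (3.1), the latency of a lane is

$$pq^3(u+\lambda_j/q^2)=p(H+\pi_r)+p(1-p)q\lambda_j.$$

So the latency of route $j$, divided by $q^2$, is a constant independent of $j$ plus

$$b_j+\sum_rx^j_r\pi_r+\frac{\lambda_j}{q}\sum_{\text{lanes of }j}p(1-p).$$

This exceeds $C_j(t)$ by an amount between 0 and $2kA/q+2k/(4q)$, which is at most $\delta$. Only routes of least latency are used, which gives 1. □

## 4 Characterization of demand functions

In this section we take $\alpha_{e^-}=1$ and $\alpha_{e^+}=\rho$, and give the menu commodity sensitivity 1. Then any $y,w\in\mathbb R_+^k$ with $w\le y\le\rho w$ are the traffic and weighted traffic of a plan. For $\rho>1$, take

$$x_{e^-}=\frac{\rho w_e-y_e}{\rho-1},\qquad x_{e^+}=y_e-x_{e^-}.$$

For $\rho=1$ any split of $y_e$ will do.

**THEOREM 4.1.** *Let $\tau^1,\dots,\tau^n\in\mathbb R_+^k$, and let $y^1,\dots,y^n$ be distinct vectors with positive entries. There is a $\rho$-network with $F(\tau^s)=y^s$ for all $s$ if and only if there are numbers $\psi_s$ and vectors $w^s$ with*

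$$w^s\le y^s\le\rho w^s\quad\text{for all }s,\qquad\psi_{s'}<\psi_s+w^s\cdot(\tau^{s'}-\tau^s)\quad\text{for all }s\ne s'.\tag{4.1}$$

*The network can be taken acyclic, with affine latencies and sensitivities in $\{1,\rho\}$.*

*Proof.* Necessity follows from (2.1) and Lemma 2.1, with $\psi_s=\Psi(\tau^s)$.

For sufficiency, let $N=n$, and choose integers $A\ge\max y^s_e$ and $T\ge1+\max\tau^s_e$. Choose $\delta<\min y_e^s$ so that $(2kT+1)\delta$ is less than the slack in every strict inequality of (4.1). Take the functions $B_e$ of Lemma 3.1. Form one menu, in which plan $s$ has base cost $\psi_s-w^s\cdot\tau^s$, and traffic and weighted traffic

$$\tilde y^s_e=y^s_e-B_e(\tau_e^s,y_e^s),\qquad\tilde w_e^s=w^s_e\,\tilde y^s_e/y_e^s .$$

We have $|\tilde w^s_e-w^s_e|\le\delta$. So $C_s(\tau^{s'})$ is within $kT\delta$ of $\psi_s+w^s\cdot(\tau^{s'}-\tau^s)$. At tolls $\tau^s$, plan $s$ is therefore cheaper than every other plan by more than $\delta$, and $\lambda_s=1$. Part 3 of the lemma gives

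$$F_e-B_e(\tau_e^s,F_e)=y^s_e-B_e(\tau^s_e,y^s_e).$$

Since $z-B_e(\tau^s_e,z)$ is strictly increasing in $z$, we get $F_e=y^s_e$. □

We now pass from finitely many tolls to a box $Q=[0,L]^k$, where $L>0$.

**DEFINITION 1.** *A continuous function $F^*:Q\to\mathbb R_+^k$ is $\rho$-admissible if some concave function on $Q$ has, at every $\tau\in Q$, a supergradient $w(\tau)$ with $w(\tau)\le F^*(\tau)\le\rho\,w(\tau)$.*

**LEMMA 4.1.** *Let $F^*$ be $\rho$-admissible, let $T\ge L$ be an integer, and let $\varepsilon>0$. There is a network as in Lemma 3.1, with sensitivities in $\{1,\rho\}$, such that whenever $t=\min(\tau,T)\in Q$:*

- *$F_e(\tau)\le F_e^*(t)+\varepsilon$;*
- *$F_e(\tau)\ge F^*_e(t)-\varepsilon$ if $\tau_e\le T-1$;*
- *$F_e(\tau)=0$ if $\tau_e\ge T$.*

*Proof.* Let $\kappa=\varepsilon/(2L)$. Add $\kappa\sum_e(Lt_e-t_e^2/2)$ to the concave function of Definition 1, and add its gradient $\big(\kappa(L-t_e)\big)_e$ to both $w$ and $F^*$. Call the results $\tilde\Psi,\tilde w,\tilde F$. We still have $\tilde w\le\tilde F\le\rho\tilde w$, and $\|\tilde F-F^*\|_\infty\le\varepsilon/2$. Let $W$ be a bound on $\|\tilde w\|_2$.

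Take a finite subset of $Q$ that comes within Euclidean distance $\zeta$ of every point of $Q$. Form one menu with a plan for each point $\sigma$ of this set. The plan has traffic $\tilde F(\sigma)$, weighted traffic $\tilde w(\sigma)$, and cost

$$C_\sigma(t)=\tilde\Psi(\sigma)+\tilde w(\sigma)\cdot(t-\sigma)\ \ge\ \tilde\Psi(t)+\tfrac\kappa2\|t-\sigma\|_2^2 .$$

If $\|t-\sigma\|_2\le\zeta$, the supergradient inequality at $t$ gives

$$C_\sigma(t)-\tilde\Psi(t)\le(\tilde w(\sigma)-\tilde w(t))\cdot(t-\sigma)\le2W\zeta.$$

So every plan $\sigma$ within $\delta$ of the least cost satisfies $\frac\kappa2\|t-\sigma\|_2^2\le2W\zeta+\delta$. By uniform continuity, we can choose $\zeta$ and $\delta\le\varepsilon/4$ so small that this implies $\|\tilde F(\sigma)-\tilde F(t)\|_\infty\le\varepsilon/4$. Now apply Lemma 3.1. □

**THEOREM 4.2.** *A continuous function $F^*:Q\to\mathbb R^k_+$ is a uniform limit on $Q$ of demand functions of $\rho$-networks if and only if it is $\rho$-admissible. Acyclic networks with affine latencies and sensitivities in $\{1,\rho\}$ suffice.*

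*Proof.* Sufficiency is Lemma 4.1 with $T\ge L+1$.

For necessity, let $F_n\to F^*$ uniformly. Let $\Psi_n$ be the corresponding concave functions, shifted to vanish at 0. By (2.1) and (2.2), they have supergradients $w_n(\tau)$ with $0\le w_n\le F_n\le\rho w_n$. Hence they are Lipschitz on $Q$ with a common constant, and a subsequence converges uniformly to a concave function. For each $\tau$, any limit point of $w_n(\tau)$ along this subsequence is a supergradient of the limit, and it satisfies the required inequalities. □

**COROLLARY 4.1.** *Every continuous function $Q\to[1,\rho]^k$ is a uniform limit of demand functions of $\rho$-networks. For $k=1$, a continuous $F^*\ge0$ is such a limit if and only if $F^*(t')\le\rho F^*(t)$ whenever $t<t'$.*

*Proof.* For the first claim, take $w=(1,\dots,1)$. For the second, a supergradient in one variable is nonincreasing, so $F^*(t')\le\rho w(t')\le\rho w(t)\le\rho F^*(t)$. Conversely, take $w(t)=\min_{s\le t}F^*(s)$, whose integral is concave. □

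Thus, for $\rho>1$, a toll increase can multiply the traffic on its road by any factor below $\rho$, and by no factor above it.

## 5 Tolls only on full roads

From now on, **every commodity is assumed to have a toll-free path**, and each toll road has a capacity $c_e>0$.

**DEFINITION 2.** *For $\gamma\in(0,1]$, tolls $\tau$ are $\gamma$-clearing if $F_e(\tau)\le c_e$ for every toll road $e$, and $F_e(\tau)\ge\gamma c_e$ whenever $\tau_e>0$.*

Such tolls always exist. Let $\Lambda=\sum_el_e(D)$, summed over all edges. A toll-free path costs at most $\Lambda$, so a road with toll above $\rho\Lambda$ is empty. Put $T_0=\rho\Lambda+2$. For a positive vector $m$, define $\Gamma_m:[0,T_0]^k\to[0,T_0]^k$ by rounding each $\tau_e+F_e(\tau)-m_e$ to the nearest point of $[0,T_0]$. By Brouwer's theorem $\Gamma_c$ has a fixed point. None of its coordinates equals $T_0$, so it is 1-clearing.

We use the following PPAD-complete problem [7, Theorem 2.1]. An instance of Pure-Circuit has $n$ nodes and a set of gates, each on three distinct nodes. Each node is the output of exactly one gate. The task is to give each node a value in $\{0,1,\bot\}$ so that all gates are satisfied.

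- A NOR gate has two inputs and one output. The output must be 1 if both inputs are 0, and must be 0 if some input is 1.
- A PURIFY gate has one input and two outputs. At least one output must be in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs must equal it.

**THEOREM 5.1.** *Fix rational numbers $\rho>1$ and $\gamma\in(0,1]$. Consider the problem of finding $\gamma$-clearing tolls in a $\rho$-network with affine latencies, rational data, and toll-free paths.*

*(a) If $\gamma\le1/\rho$, it can be solved in polynomial time.*

*(b) If $\gamma>1/\rho$, it is PPAD-hard, even for acyclic networks with sensitivities in $\{1,\rho\}$.*

*(c) If $\gamma<1$, it is in PPAD.*

*Proof.* (a) Minimize $\Phi(f)$ over flows, subject to $w_e(f)\le c_e/\rho$ for every toll road. In the variables $f^i_e$ this is a convex quadratic program, and it is feasible because of the toll-free paths. An optimal $f$, and multipliers $\tau\ge0$ for these constraints, can be found in polynomial time [14]. Removing cycles from each commodity preserves feasibility and optimality.

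Now $f$ minimizes $\Phi+\tau\cdot w$, so it is a Nash flow for $\tau$. By (2.1), $f_e\le c_e$. If $\tau_e>0$, complementary slackness gives $f_e\ge w_e(f)=c_e/\rho$.

(b) Since $\gamma\rho>1$, there are rational constants $a_-,a_+,c$ with

$$1<a_-<\gamma c\le c<a_+<\rho.$$

Given an instance of Pure-Circuit, create a toll road of capacity $c$ for each node $v$. Choose any rational $\alpha_{v^-}\in[1,a_-]$ and $\alpha_{v^+}\in[a_+,\rho]$. The choices 1 and $\rho$ prove the statement, and we need the extra freedom in Section 6.

Give each node an affine *signal*:

- If $v$ is the output of a NOR gate with inputs $u,u'$, let $s_v(t)=\frac12-t_u-t_{u'}$.
- If $v,v'$ are the outputs of a PURIFY gate with input $u$, let $s_v(t)=t_u-\frac13$ and $s_{v'}(t)=t_u-\frac23$.

Let $\kappa=(\gamma c-a_-)/(2\rho n)$, which is less than 1. Node $v$ has a menu with two plans. The *up* plan contains $\alpha_{v^+}$ units of class $v^+$. The *down* plan contains $\alpha_{v^-}$ units of class $v^-$. These amounts add the same term $t_v$ to both costs, although they put different traffic on road $v$.

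For each variable $t_u$ in $s_v$, add $\kappa\alpha_{u^-}$ units of class $u^-$ to one of the two plans. Use the down plan if the coefficient of $t_u$ is $+1$, and the up plan if it is $-1$. The down plan has base cost $\kappa s_v(0)$, and the up plan has base cost 0. Then

$$C_{\rm down}(t)-C_{\rm up}(t)=\kappa s_v(t).$$

Apply Lemma 3.1 with $T=2$, $A=\lceil\rho\rceil$ and $\delta=\kappa/7$. This takes polynomial time. Let $\tau$ be $\gamma$-clearing, and let $t=\min(\tau,2)$.

- If $s_v(t)\ge\frac16$, only the up plan of $v$ is used. If $\tau_v\le1$, this would give $F_v\ge a_+>c$. Hence $\tau_v>1$.
- If $s_v(t)\le-\frac16$, only the down plan of $v$ is used. Each other menu contributes at most $\kappa\rho$ to road $v$. So $F_v\le a_-+(n-1)\kappa\rho+\delta<\gamma c$, and hence $\tau_v=0$.

Give $v$ the value 0 if $\tau_v=0$, the value 1 if $\tau_v>1$, and $\bot$ otherwise. The signal of a NOR gate is $\frac12$ if both inputs are 0, and is below $-\frac12$ if some input is 1. So NOR gates are satisfied.

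For a PURIFY gate, $t_u\ge\frac12$ forces $v$ to be 1, and $t_u\le\frac12$ forces $v'$ to be 0. If $u$ has value 0, both signals are at most $-\frac13$. If $u$ has value 1, both exceed $\frac13$. So these gates are satisfied too.

(c) Let $m=(1+\gamma)c/2$, where $c$ is the vector of capacities. At rational tolls, $F$ can be computed exactly in polynomial time [14], and Lemma 2.1 bounds its modulus of continuity. So finding $\tau$ with $\|\Gamma_m(\tau)-\tau\|_\infty\le\varepsilon$, for $\varepsilon$ given in binary, is in PPAD [8].

Let $\Delta=(1-\gamma)\min_ec_e/4$. By Lemma 2.1 we can choose $\varepsilon\le\min(1,\Delta)$, of polynomial length, so that changing every toll by at most $\varepsilon$ changes each $F_e$ by at most $\Delta$. Output $\tau'=\Gamma_m(\tau)$.

No $\tau'_e$ equals $T_0$, since otherwise $\tau_e>\rho\Lambda$, so that $F_e(\tau)=0$ and $\tau'_e<\tau_e$. It follows that $F_e(\tau)\le m_e+\varepsilon$ for all $e$, and that $F_e(\tau)\ge m_e-\varepsilon$ when $\tau'_e>0$. The same bounds hold for $F_e(\tau')$ with $2\Delta$ in place of $\varepsilon$. So $\tau'$ is $\gamma$-clearing. □

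**Finding tolls from traffic counts.** Suppose now that the authority knows only the capacities. In a *trial* it posts tolls $\tau$ and receives a count for each toll road. The count is within $\delta$ of $F_e(\tau)$, and the errors may be adversarial.

The *dead-band rule* with step $\eta$ starts from $\tau=0$. After each trial it makes any one of the following changes, and it stops if none applies.

- If the count on $e$ exceeds $c_e-\delta$, raise $\tau_e$ by $\eta$.
- If $\tau_e>0$ and the count on $e$ is below $\gamma c_e+\delta$, lower $\tau_e$ by $\eta$.

Call $\eta$ *safe* if changing one toll by $\eta$ never changes the traffic on that road by more than $\delta$. By Lemma 2.1, every small enough step is safe. If the toll roads have slopes at least $\mu$, then $\eta=\mu\delta^2/D$ is safe. Let $V=\sup_\tau\Psi(\tau)-\Psi(0)$. Routing all users on toll-free paths shows that $V\le D\Lambda$.

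**THEOREM 5.2.** *Let $\gamma<1/\rho$ and $0<\delta\le(1/\rho-\gamma)\min_ec_e/8$. In any $\rho$-network with toll-free paths, the dead-band rule with a safe step $\eta$ stops at $\gamma$-clearing tolls after at most $V/(\eta\delta)$ changes.*

*Proof.* If the rule stops, the tolls are $\gamma$-clearing. Let $m_e=(1/\rho+\gamma)c_e/2$ and $\Theta(\tau)=\Psi(\tau)-m\cdot\tau$. Consider a change from $\tau$ to $\tau'$ on road $e$, and let $f'$ be a Nash flow for $\tau'$. By (2.2),

$$\Theta(\tau')-\Theta(\tau)\ge\big(w_e(f')-m_e\big)(\tau'_e-\tau_e).$$

If the toll was raised, then $f'_e>c_e-3\delta$, so $w_e(f')>c_e/\rho-3\delta\ge m_e+\delta$. If it was lowered, then $w_e(f')\le f_e'<\gamma c_e+3\delta\le m_e-\delta$. In both cases $\Theta$ grows by at least $\eta\delta$. It starts at $\Psi(0)$ and never exceeds $\sup\Psi$. □

For the converse we use a theorem of Babichenko [2], which extends the deterministic bound of Hirsch, Papadimitriou, and Vavasis [11]. There are absolute constants $\varepsilon_0,L_0>0$ with the following property. Suppose a randomized algorithm has query access to a map $\varphi:[0,1]^k\to[0,1]^k$ that is $L_0$-Lipschitz in the maximum norm. To find $x$ with $\|\varphi(x)-x\|_\infty\le\varepsilon_0$ with probability $2/3$, it needs $2^{\Omega(k)}$ queries in the worst case.

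**THEOREM 5.3.** *Fix $\rho>1$, $\gamma\in(1/\rho,1]$ and $\delta>0$. For each $k$ there is a family of $\rho$-networks with $k$ toll roads, affine latencies and toll-free paths, on which any randomized procedure needs $2^{\Omega(k)}$ trials in the worst case to find $\gamma$-clearing tolls with probability $2/3$. In these networks the capacities are one fixed constant, a step independent of $k$ is safe, and $V=O(k)$.*

*Proof.* Give all roads a capacity $c\in(1/\gamma,\rho)$. Given $\varphi$ as above and $\tau\in Q=[0,3]^k$, put $x=\min(\tau,1)$. Let $g_e(\tau)$ be the point of $[1,\rho]$ nearest to

$$c+\rho\,\big(\varphi_e(x)-x_e\big)/\varepsilon_0 .$$

Let $h(z)$ be the point of $[0,1]$ nearest to $2-z$, and define $F^*_e(\tau)=h(\tau_e)g_e(\tau)$. This function is $\rho$-admissible, with $w_e(\tau)=h(\tau_e)$.

Apply Lemma 4.1 with $T=3$ and $\varepsilon<\min\{\delta/3,\ \rho-c,\ \gamma c-1\}$. Since $F^*_e$ vanishes when $\tau_e\ge2$, we get

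$$\|F(\tau)-F^*(\min(\tau,3))\|_\infty\le\varepsilon\qquad\text{for all }\tau\in\mathbb R_+^k.$$

So every trial can be answered with a value of $F^*$, at the cost of one query to $\varphi$.

Let $\tau$ be $\gamma$-clearing, and let $x=\min(\tau,1)$. If $\varphi_e(x)-x_e>\varepsilon_0$, then $\tau_e<1$ and $F_e\ge\rho-\varepsilon>c$. If $\varphi_e(x)-x_e<-\varepsilon_0$, then $\tau_e>0$ and $F_e\le1+\varepsilon<\gamma c$. Both are impossible, so $\|\varphi(x)-x\|_\infty\le\varepsilon_0$. This proves the lower bound.

The function $F^*$ has a Lipschitz constant $L_1$ independent of $k$, so $\eta=\delta/(3L_1)$ is safe. Finally, let $t=\min(\tau,3)$. Roads with $t_e=3$ are empty at tolls $t$, so (2.2) at $t$ gives $\Psi(\tau)\le\Psi(t)$. Then (2.2) at 0 gives $\Psi(t)\le\Psi(0)+3k(\rho+\delta)$. □

The networks in this family have size exponential in $k$. Even so, for any fixed $\gamma'<1/\rho$ and small enough fixed $\delta$, the dead-band rule finds $\gamma'$-clearing tolls on them in $O(k)$ trials.

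## 6 A single source and sink

So far, sensitivities have been correlated with origins and destinations. We now show that the hardness does not depend on this. We add tolled gates at which users sort themselves by sensitivity, and a large population that holds the gate tolls in place.

**THEOREM 6.1.** *For all rational $\rho>1$ and $\gamma\in(1/\rho,1]$, finding $\gamma$-clearing tolls is PPAD-hard for acyclic $\rho$-networks with affine latencies and a toll-free path in which all users have the same source and the same sink.*

*Proof.* Let $G$ be the network from Theorem 5.1(b), with sensitivities chosen so that its $K$ commodities have distinct values $\alpha_i\in(1,\rho]$ of polynomial length. The numbers $D$ and $\Lambda$ below refer to $G$. Let $\sigma\in(0,1]$ be a lower bound, of polynomial length, on the gaps between $1,\alpha_1,\dots,\alpha_K$. Define

$$M=\frac{\rho\Lambda+2\rho+3}{\sigma^2},\qquad h_i=2M(\rho-\alpha_i),\qquad\theta_i=M(\alpha_i^2+\rho^2),$$

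$$P(\alpha)=M(\rho^2+2\alpha\rho-\alpha^2),\qquad Z=2P(1).$$

Direct calculation gives, for all $\alpha$ and $\theta$,

$$\alpha h_i+\theta_i=P(\alpha)+M(\alpha-\alpha_i)^2,\tag{6.1}$$

$$\alpha(Z-\theta)+\theta=2P(\alpha)+(\alpha-1)\big(2M(\rho^2+\alpha)-\theta\big).\tag{6.2}$$

Add vertices $s$ and $t$, and vertices $s_i,t_i$ for each commodity $i$. Join $s_i$ to the source of $i$, and the sink of $i$ to $t_i$, by edges of latency 0. The edges $(s,s_i)$ and $(t_i,t)$ are new toll roads, the *gates* of $i$. Each has capacity $\rho D$ and latency $h_i+\nu z$, where $\nu$ is the reciprocal of the total demand of the new network.

Add edges $(s_i,t)$ and $(s,t_i)$ of constant latency $Z-h_i-\theta_i$. By (6.1) this equals $P(1)-M(\alpha_i-1)^2$, which is positive. Add also a *direct edge* $(s,t)$ of latency $Z$. An $s$–$t$ path is now the direct edge, or a *short path* through exactly one gate, or a path that crosses $G$ between two gates.

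All the original users now travel from $s$ to $t$. We add $2K\rho D+1$ units of *ballast* users with sensitivity 1. Let $\tau$ be $\gamma$-clearing in the new network, and fix a Nash flow. In this proof we measure costs in money.

The gates cannot hold all the ballast, so some of it takes the direct edge and pays $Z$. The short path through a gate $g$ of $i$ costs a ballast user at most $Z-\theta_i+\tau_g+1$. Hence $\tau_g\ge\theta_i-1>0$. By (6.1), crossing $G$ then costs a ballast user at least $Z+2M\sigma^2-2>Z$. So no ballast enters $G$.

Since $\tau_g>0$, the gate carries at least $\gamma\rho D>D$. Some ballast therefore takes its short path, and this gives $\tau_g\le\theta_i$.

Now consider an original user of commodity $i$. By taking both her own gates and a toll-free path of $G$, she pays at most

$$2P(\alpha_i)+2\rho+\rho\Lambda.$$

By (6.1), crossing $G$ with any other pair of gates costs her at least $2P(\alpha_i)+M\sigma^2-2$. The short paths and the direct edge obey the same lower bound. This follows from (6.2), with $\theta=\theta_j\le2M\rho^2$ for a gate of $j$ and $\theta=0$ for the direct edge. By the choice of $M$, all these alternatives are strictly worse.

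So each commodity crosses $G$ from its original source to its original sink, along cheapest paths. The flow inside $G$ is a Nash flow of $G$, and the restriction of $\tau$ to $G$ is $\gamma$-clearing. □

Together with Theorem 5.1(a) and (c), this places the threshold at $\gamma=1/\rho$ for a single source and sink as well. The characterization in Section 4 does use many sources and sinks, and we do not know which demand functions arise with only one of each.
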